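# Window Parity Games with Unknown Time Bounds: One Controller for Every Speed of the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window parity objectives bound the time a reactive system may take to respond. Such a bound usually depends on the speed of the environment, which the designer may not know. We ask whether there are a *single* strategy and a function $\alpha$ such that, for every $\lambda$, an assumption with window size $\lambda$ implies a guarantee with window size $\alpha(\lambda)$. We consider finite games in which the system has partial observation and plays deterministically. When assumption and guarantee are conjunctions of direct window parity objectives, we prove that the problem is decidable. It is EXPTIME-complete for every fixed number of assumptions, and in 2EXPTIME in general. Moreover, if any $\alpha$ can be achieved, then so can $\alpha(\lambda)=O(\lambda\log^c\lambda)$, where $c$ depends on the game. No single $c$ serves all games, even among those where a known $\lambda$ allows a linear bound. Finally, the problem is undecidable when the guarantee is a disjunction of two direct window parity objectives.

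## 1 Introduction

**Games with time bounds.** Reactive synthesis is commonly modeled as a game between a system $\mathcal P_1$ and its environment $\mathcal P_2$. A parity objective says that requests are answered, but does not say when. Finitary parity games [8] and window mean-payoff games [7] add this information. Bruyère, Hautem and Randour [6] brought windows to parity games. Their objective asks that every position start a window of length at most $\lambda$ whose least priority is even. They solved these games under perfect observation, in one and in several dimensions, both for a given $\lambda$ and for an existentially quantified one.

**Unknown bounds.** An example in [6] shows that an environment able to stall defeats all these objectives. The natural remedy is to assume that the environment obeys a window objective too. If its window size $\lambda$ is known, the resulting game is $\omega$-regular, but the controller obtained may fail completely when $\lambda$ was underestimated.

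Distributed computing treats this difficulty through *partial synchrony* [10]: delays are bounded, and one protocol must work without knowing the bound. Finitary fairness [1] has the same motivation. The corresponding synthesis question is whether
$$\exists\sigma\ \exists\alpha\ \forall\lambda:\quad\text{every outcome of $\sigma$ in }\mathsf{Asm}(\lambda)\text{ is in }\mathsf{Gua}(\alpha(\lambda)).$$
Partial observation is an essential part of this question. A controller cannot tell a slow component from a crashed one, so it cannot simply measure the delays that the assumption bounds.

| Guarantee | Number of assumptions | Complexity | Achievable $\alpha$, if any |
|---|---|---|---|
| conjunction | fixed | EXPTIME-complete | $O(\lambda\log^c\lambda)$ |
| conjunction | arbitrary | in 2EXPTIME | $O(\lambda\log^c\lambda)$ |
| disjunction of two | one | undecidable | not studied |

*Table 1. Direct window parity objectives with an unknown bound, under partial observation. The exponent $c$ depends on the game.*

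**Our contributions.** All results concern direct objectives and deterministic strategies.

1. For conjunctions of window parity objectives, the question is decidable (Theorem 5). For a fixed number of assumptions it is EXPTIME-complete, like safety games with partial observation.
2. For such conjunctions, any achievable $\alpha$ can be replaced by a quasi-linear one. A suitable controller can be computed, and it uses $O(\log t)$ bits of memory after $t$ rounds (Theorem 5).
3. Logarithmic factors are unavoidable. For each $c\ge1$ there is a solvable game in which no solution has $\alpha(\lambda)=o\big(\lambda(\log\lambda/\log\log\lambda)^c\big)$, although a controller that knows $\lambda$ achieves $\lambda+O(1)$ (Theorem 8).
4. With a disjunction of two guarantees the question is undecidable, already with one assumption and priorities in $\{0,1\}$ (Theorem 9).

We leave the prefix-independent variants open.

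**Comparison.** Kupferman, Piterman and Vardi [16] introduced the pattern "for every bound on the assumption there is a bound on the guarantee" for *model checking* Prompt-LTL. On words, this pattern is the domination of temporal cost functions [9]. The closest work on synthesis is by Jacobs, Tentrup and Zimmermann [14]. They give a semi-decision procedure for finite-state implementations of asynchronous Prompt-LTL assume-guarantee specifications. Our specifications are more restricted, but we obtain a decision procedure and allow unbounded memory.

Bojańczyk [4] proved that games with objectives in the logic WMSO+U are decidable. These include implications between bounded window parity objectives, but observation is perfect and bounds depend on the play. To our knowledge, neither decidability nor any bound on $\alpha$ was known for our problem.

**Other related work.** Hunter, Pérez and Raskin [13] study window mean-payoff games with partial observation. Main, Randour and Sproston [17] study bounded window parity objectives in timed games. Optimal bounds for finitary parity games are treated in [20].

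Our proof reduces the problem to a game in which $\mathcal P_2$ announces the orders of magnitude of delays. This is a one-sided register game in the sense of Exibard, Filiot and Khalimov [11]. The reduction borrows monotone scores from Bojańczyk [5], and cuts words along Green's relations as in proofs of Simon's factorization theorem [19].

**Outline.** Section 2 gives definitions and a lemma on register games. Section 3 states the problem and translates it to automata. Sections 4 and 5 treat conjunctive and disjunctive guarantees.

## 2 Preliminaries

**Game structures.** A game structure $G=(V,v_0,\mathit{Act},E,O,\mathit{obs})$ has finite sets of vertices, actions and observations, an initial vertex, edges $E\subseteq V\times \mathit{Act}\times V$, and a map $\mathit{obs}\colon V\to O$. Each vertex has a successor for each action. In round $t$, $\mathcal P_1$ picks an action $a_t$, then $\mathcal P_2$ picks an edge $(v_t,a_t,v_{t+1})$, and $\mathcal P_1$ learns $o_t=\mathit{obs}(v_{t+1})$. Round $t$ leads from *time* $t$ to time $t+1$. Logarithms are in base 2.

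**Strategies.** A strategy of $\mathcal P_1$ is a map $\sigma\colon O^*\to \mathit{Act}$. Let $\Sigma=\mathit{Act}\times O$. A word $w=(a_0,o_0)(a_1,o_1)\cdots$ *follows* $\sigma$ if $a_t=\sigma(o_0\cdots o_{t-1})$ for all $t$. The plays $v_0v_1\cdots$ that produce such words are the *outcomes* of $\sigma$. We write $w[s,t)$ for the factor read between times $s$ and $t$.

**Window objectives.** For priorities $p\colon V\to\{0,\dots,d\}$, with $d\le|V|+1$, and for $\lambda\geq1$, the *direct fixed window parity* objective [6] is
$$\mathsf{DirFixWP}(\lambda,p)=\Big\{v_0v_1\cdots\ \Big|\ \forall j\ \exists l<\lambda:\ p(v_{j+l})=\min_{k\le l}p(v_{j+k})\text{ and it is even}\Big\}.$$

**Register games.** Fix finite alphabets $\Gamma_1,\Gamma_2$ and a finite set $X$ of registers, initially undefined. In each round, $\mathcal P_1$ picks a letter of $\Gamma_1$. Then $\mathcal P_2$ picks a letter of $\Gamma_2$ and a new partial valuation $X\to\mathbb N$. Observation is perfect. A number is *stored* if some register holds it.

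The *type* of a round consists of the two letters, the information of which registers are defined before and after the round, and all comparisons among old and new values. An objective is a set of sequences of types.

The next lemma is essentially from [11]. We prove it in the form that we need. The shrinking condition in the proof resembles the capacity condition of [2].

**Lemma 1.** *Suppose that the objective is recognized by a deterministic parity automaton with $N$ states and $k$ priorities. One of the following holds.*

1. *$\mathcal P_1$ wins with a finite-state machine that reads types.*
2. *$\mathcal P_2$ has a winning strategy under which the types are produced by a finite-state machine that reads the letters of $\mathcal P_1$.*

*The winner and his machine can be computed in time $(N|\Gamma_1||\Gamma_2|2^{|X|})^{\mathrm{poly}(k,|X|)}$.*

*Proof.* An *interval at time $t$* is a segment $[x,y]$ with $x<y$, where $y$ is stored at time $t$, and $x$ is stored at time $t$ or equals $-1$. A play *shrinks* if, from some time on, it has intervals $I_t\supseteq I_{t+1}\supseteq\cdots$ with infinitely many strict inclusions. This is a property of the types, recognized by a Büchi automaton with $O(|X|^2)$ states. No actual play shrinks.

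Consider the finite game in which $\mathcal P_2$ announces only types, each consistent with the previous one. Here $\mathcal P_1$ wins if the sequence satisfies the objective or shrinks. This game is $\omega$-regular, so it is determined with finite memory and can be solved in the stated time [12]. If $\mathcal P_1$ wins it, case 1 holds.

Otherwise fix a winning machine for $\mathcal P_2$. We must realize its types by numbers. The *parent* of an interval at time $t+1$ is the least interval at time $t$ containing it, if there is one. The number of strict inclusions in a chain of parents is bounded by some $B$. Indeed, a chain with many of them repeats a machine state and a pair of endpoint registers, with a strict inclusion in between. By repeating his letters, $\mathcal P_1$ would then obtain a shrinking sequence.

Let $D=2|X|+2$. We place new values above all old ones with spacing $D^{B+1}$, starting from the largest old value, or from $-1$ if there is none. We place new values inside a minimal interval $[x,y]$ with spacing $\lfloor (y-x)/(|X|+1)\rfloor$, starting from $x$. If $y-x\ge D$, this cuts $[x,y]$ into parts of length at least $(y-x)/D$.

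Thus an interval without a parent has length at least $D^{B+1}$. Any other interval contains a part of each minimal interval within its parent, so it keeps at least a fraction $1/D$ of the parent's length. By induction on time, all intervals have length at least $D^{B+1}/D^B=D$. The placement is therefore always possible, and case 2 holds. ∎

## 3 Adding unknown time bounds to window parity games

**Definition 2.** An *instance* consists of a game structure and priority functions $p_1,\dots,p_n$ and $p'_1,\dots,p'_{n'}$, with $n,n'\geq1$. Put
$$\mathsf{Asm}(\lambda)=\bigcap_{i\le n}\mathsf{DirFixWP}(\lambda,p_i),\qquad \mathsf{Gua}(\lambda)=\bigcap_{i\le n'}\mathsf{DirFixWP}(\lambda,p'_i).$$
A *solution* is a strategy $\sigma$ with a nondecreasing $\alpha\colon\mathbb N\to\mathbb N$ such that, for all $\lambda\ge1$, every outcome of $\sigma$ in $\mathsf{Asm}(\lambda)$ is in $\mathsf{Gua}(\alpha(\lambda))$. The *unknown-bound problem* asks whether a solution exists.

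The direct parity-response objectives of [6] would give the same problem. As shown there, they agree with window parity objectives up to a constant factor in the bound.

**Example 3.** A server may crash without being observed to do so. The assumption says that, while alive, it sends a heartbeat in every $\lambda$ rounds. The guarantee says that a crashed server is replaced within the window. Replacing a live server leads to a sink that violates only the guarantee.

A controller that knows $\lambda$ replaces the server after $\lambda$ silent rounds. With $\lambda$ unknown there is no solution. The controller must react to some finite initial silence, and a slow live server can produce that same silence. ◁

**Gap automata.** A *gap automaton* $\mathcal A=(Q,q_0,\Delta,A,U)$ is a nondeterministic automaton with transitions $\Delta\subseteq Q\times\Sigma\times Q$ and two sets $A,U\subseteq\Delta$. For a finite or infinite path $r$, define:

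- $\mathrm{gap}(r)$, the supremum of the lengths of its factors with no transition in $A$;
- $\mathrm{str}(r)$, the supremum of the lengths of its *stretches*, which are the factors with all transitions in $U$.

The state of $r$ at time $t$ is $r_t$. A *run* is an infinite path from $q_0$. A *solution* of $\mathcal A$ is a pair $(\sigma,\alpha)$, with $\alpha$ nondecreasing, such that $\mathrm{str}(r)\le\alpha(\mathrm{gap}(r))$ for every run $r$ of finite gap on a word following $\sigma$.

**Lemma 4.**

1. *From an instance one can construct a gap automaton with $O(nn'|V|(d+2)^{n+1})$ states with the following properties. A solution $(\sigma,\alpha)$ of the instance gives the solution $(\sigma,g\mapsto\alpha(2g+2))$ of the automaton. A solution $(\sigma,\alpha)$ of the automaton gives the solution $(\sigma,\lambda\mapsto\alpha(n\lambda)+1)$ of the instance.*
2. *From a gap automaton one can construct an instance with $n=n'=1$ and priorities in $\{0,1\}$. Its plays in $\mathsf{Asm}(\lambda)$ correspond to the runs with $\mathrm{gap}<\lambda$ on the same word. Such a play is in $\mathsf{Gua}(\mu)$ exactly when $\mathrm{str}<\mu$.*

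*Proof.* (1) The *monitor* of a priority function records the least priority since its last cut, and *cuts* as soon as this minimum is even. The cuts divide a play into blocks. The window at the start of a block closes exactly at its end, and all other windows in the block close by then. So $\mathsf{DirFixWP}(\lambda,p)$ holds exactly when all blocks have length at most $\lambda$ (compare [6]).

The automaton guesses a play that produces the input word, and guesses one guarantee. It runs the monitor of that guarantee, and a transition is in $U$ when this monitor does not cut. It also runs the $n$ assumption monitors and a cyclic pointer, which advances when the monitor it points to cuts. A transition is in $A$ when the pointer completes a turn.

If the play is in $\mathsf{Asm}(\lambda)$, the gap is less than $n\lambda$. If the gap is $g$, any $2g+2$ consecutive transitions contain a full turn, so the play is in $\mathsf{Asm}(2g+2)$. The guessed guarantee holds with size $\mu$ exactly when $\mathrm{str}<\mu$.

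(2) The vertices are the transitions of $\mathcal A$, an initial vertex with both priorities $0$, and a sink with both priorities $1$ that is always available. A transition reading $(a,o)$ is entered by action $a$ and has observation $o$. Its assumption priority is $0$ exactly when it is in $A$. Its guarantee priority is $1$ exactly when it is in $U$. ∎

## 4 Conjunctive guarantees

**Overview.** Our main result is the following.

**Theorem 5.** *Consider instances as in Definition 2.*

1. *The unknown-bound problem is in 2EXPTIME. For every fixed number $n\geq 1$ of assumptions, it is EXPTIME-complete.*
2. *If an instance has a solution, one can compute a solution with $\alpha(\lambda)=O(\lambda\log^c\lambda)$ whose strategy uses $O(\log t)$ bits of memory at time $t$. The constants, including $c$, depend on the instance.*

Fix a gap automaton $\mathcal A$. We define a register game, called the *level game*, and prove that $\mathcal P_1$ wins it exactly when $\mathcal A$ has a solution.

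In this game, $\mathcal P_2$ attaches a *level* to each of a bounded number of ongoing delays. Levels stand for orders of magnitude. He may keep an endless delay at level $m$ only if a path whose gaps have lower levels stays in $U$ forever. Such a path explains why $\mathcal P_1$ cannot afford to wait. In turn, $\mathcal P_1$ may dismiss the path by *pledging* that all its continuations will have a large gap.

### 4.1 The level game

**Clocks.** Let $M$ be the monoid of Boolean matrices indexed by $Q\times\{0,1\}$. Define a morphism $\varphi\colon\Sigma^*\to M$ as follows. The matrix $\varphi(u)$ relates $(q,b)$ to $(q',b')$ if some path from $q$ to $q'$ reads $u$ within $U$, where $b'=1$ exactly when $b=1$ or the path meets $A$.

Write $x\le_{\mathcal J}y$ if $x\in MyM$. Let $\mathrm{dep}(x)$ be the largest $k$ for which there are idempotents $e_1>_{\mathcal J}\dots>_{\mathcal J}e_k\ge_{\mathcal J}x$. Clearly $x\le_{\mathcal J}y$ implies $\mathrm{dep}(x)\ge\mathrm{dep}(y)$.

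Jecker [15] proved that a strict $\mathcal J$-chain of idempotent $k\times k$ Boolean matrices has at most $(k^2+k+2)/2$ elements. Hence
$$1\le\mathrm{dep}(x)\le R:=2|Q|^2+|Q|+1.$$
We also use the following fact:
$$\text{if } e=e^2\in xM\text{ and }\mathrm{dep}(e)\le\mathrm{dep}(x),\text{ then }ex=x.\tag{1}$$
Indeed, $e<_{\mathcal J}x$ would give $\mathrm{dep}(e)>\mathrm{dep}(x)$, so $e$ and $x$ are $\mathcal J$-equivalent. In a finite monoid, this and $e\in xM$ imply $x\in eM$. Thus $ex=x$.

Along a word $w$ we run clocks $1,\dots,R+1$. Each *ticks* at time $0$. After ticking at $s$, clock $i$ next ticks at the least $t>s$ with $\mathrm{dep}(\varphi(w[s,t)))\ge i$. So clock $1$ ticks at all times, and clock $R+1$ ticks only at time $0$.

The *clock state* at time $t$ records which clocks tick at $t$ and, for each clock, the image under $\varphi$ of the factor since its last tick. A deterministic finite automaton computes it.

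**Moves.** The set $X$ contains one register for each clock. For each $q\in Q$, it also contains a *past register* $\mathsf{past}_q$ and two *future registers* $\mathsf{fut}^1_q,\mathsf{fut}^2_q$. These three registers have *state* $q$.

In a preliminary round, $\mathcal P_2$ chooses a valuation $\nu_0$ defined exactly on the clock registers and $\mathsf{past}_{q_0}$.

In round $t$, $\mathcal P_1$ chooses an action $a_t$ and a set of *pledges* $(q,x)\in Q\times X$. Such a pledge has state $q$ and level $\nu_t(x)$, and is ignored if $\nu_t(x)$ is undefined.

Then $\mathcal P_2$ chooses $o_t$, a valuation $\nu_{t+1}$, and a *source* at time $t$ for each register defined at time $t+1$. Put $w_t=(a_t,o_t)$. He loses unless he obeys the following rules.

- A clock register is always defined and is its own source. Its value may decrease only if the clock ticks at $t+1$.
- The source of a past register is a past register with smaller or equal value.
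- The source of a future register is a future register with greater or equal value, or a pledge of this round with strictly greater level.
- If a register of state $q'$ has a source of state $q$, then $(q,w_t,q')\in\Delta$.

A *link* joins a source to its register. The link of a clock is *idle* if the value is unchanged and the clock does not tick at $t+1$. Any other link is *idle* if it joins two registers of equal value and its transition is not in $A$.

An *idle chain of level $m$* is a sequence of consecutive idle links with value $m$. A level is *stuck* if it has an infinite idle chain. A *future branch* is an infinite sequence of consecutive links between future registers.

**Objective.** A *threat below $m$* consists of a time $s$, a clock $i$, and an infinite path $r$ that reads $w$ from time $s$ on, such that:

- **(T1)** $\nu_s(\mathsf{past}_{r_s})<m$, and $m$ is stored at all times from $s$ on;
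- **(T2)** all transitions of $r$ are in $U$;
- **(T3)** clock $i$ ticks at $s$ and infinitely often, its register is below $m$ from $s$ on, and $r$ meets $A$ between any two consecutive ticks;
- **(T4)** in no round $t\ge s$ is $r_t$ pledged at level $m$.

$\mathcal P_1$ wins a play that respects the rules in exactly two cases:

- some stuck level has no threat below it;
- there is neither a stuck level nor a future branch.

### 4.2 From solutions to the level game

**Proposition 6.** *If $\mathcal A$ has a solution, then $\mathcal P_1$ wins the level game.*

*Proof.* The objective is an $\omega$-regular property of the types, as we check in Section 4.4. Let $(\sigma,\alpha)$ be a solution. Suppose that $\mathcal P_2$ has a winning strategy $\tau$ as in case 2 of Lemma 1.

We define numbers $K_m$ and $S_m=\sum_{j<m}(K_j+1)$ recursively. Given $S_m$, let $H_m=\alpha(3S_m)+3$. By Ramsey's theorem, choose $K_m$ so that any coloring of the pairs from a set of $K_m$ points has a monochromatic subset of $H_m+1$ points. The colors are specified below, and their number depends only on $\mathcal A$ and the machine of $\tau$.

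Call $(t,q)$ *$m$-critical* if some path from $q_0$ to $q$ reads $w[0,t)$ and has
$$\mathrm{gap}\le2S_m\quad\text{and}\quad\mathrm{str}>\alpha(3S_m).$$
Let $\mathcal P_1$ choose actions by $\sigma$, and pledge $(q,x)$ in round $t$ exactly when $(t,q)$ is $\nu_t(x)$-critical. Let $\rho$ be the resulting play against $\tau$.

**Claim.** *In $\rho$, every idle chain of level $m$ has at most $K_m$ links.*

We argue by induction on $m$. Values are monotone along past links, along future links, and along clock links between ticks. The claim for levels below $m$ therefore gives:

> $(*)$ A path of past links, or of future links possibly starting from a pledge, whose register values are below $m$ has gap at most $S_m$. A clock whose register stays below $m$ ticks at least once in every $S_m$ rounds.

Suppose that an idle chain of level $m$ has more than $K_m$ links. Along this chain, the types determine how each register compares with $m$.

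Let $\mathcal T$ be a nondeterministic automaton that reads types, clock states and these comparisons. It stays in a waiting state until it guesses the start of a path and a clock. It then follows the path and checks (T1)–(T3), except for the requirement of infinitely many ticks. Its other states record the clock, the current state of the path, and whether $A$ has been met since the last tick. Its size is independent of $m$.

Color a pair of times $s<t$ on the chain by:

- the machine state of $\tau$, the clock state and the register of the chain, both at $s$ and at $t$;
- the transition relation of $\mathcal T$ over $[s,t)$.

We obtain monochromatic times $t_0<\dots<t_H$, where $H=H_m$. The data in the first item are the same at all these times. The common transition relation $e$ is idempotent.

Let $\mathcal P_1$ play as in $\rho$ until time $t_{H-1}$, and then repeat his letters of $[t_{H-1},t_H)$ forever. Against $\tau$, the types and clock states repeat too. The chain becomes infinite, so $m$ is stuck. Since $\tau$ wins, the new play has a threat $(s,i,r)$ below $m$.

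We claim that there is a state $q$ with two properties:

- $r$ is in $q$ at the start of some period;
- in $\rho$, a path passing the checks of $\mathcal T$ starts no later than $t_1$ and is in $q$ at time $t_{H-1}$.

If $s<t_0$, take $q=r_{t_{H-1}}$ and a prefix of $r$. Otherwise, the run of $\mathcal T$ following $r$ has the same non-waiting state $z$ at the start of two periods. Then $e$ relates the waiting state to $z$, and relates $z$ to itself. Use the first fact on $[t_0,t_1)$ and the second on $[t_1,t_{H-1})$. Take for $q$ the state of $\mathcal A$ recorded in $z$.

Extend this path back to $q_0$ along past links, using (T1). By $(*)$ and (T3), the extended path has gap at most $2S_m$. It has a stretch of length at least $H-2>\alpha(3S_m)$. Thus $(t_{H-1},q)$ is $m$-critical. So $q$ is pledged at level $m$ at the start of every period, contradicting (T4). This proves the claim.

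By the claim, $\rho$ has no stuck level. Since $\tau$ wins, $\rho$ has a future branch. Tracing its sources backwards leads to a pledge, say of state $q$ and level $m$ in round $t$. All values after the pledge are below $m$. By $(*)$, they describe an infinite path from $(t,q)$ with gap at most $S_m$.

Since $(t,q)$ is $m$-critical, we obtain a run with gap at most $3S_m$ and a stretch longer than $\alpha(3S_m)$. Its word follows $\sigma$, a contradiction. ∎

### 4.3 From the level game to quasi-linear solutions

**Proposition 7.** *If $\mathcal P_1$ wins the level game, one can compute a solution of $\mathcal A$ with $\alpha(\lambda)=O(\lambda\log^{R|X|}\lambda)$ whose strategy uses $O(\log t)$ bits at time $t$.*

*Proof.* Fix a winning machine as in case 1 of Lemma 1. The strategy $\sigma$ runs this machine on the actual observations, and computes the valuations and sources itself.

**Scores.** Each defined register carries a *score* $(m,g)$, where $m$ is its value and $0\le g<2^m$. A transition in $A$ changes the score to $(m,0)$. Any other transition changes it to $(m,g+1)$, unless $g+1=2^m$, in which case it *overflows*.

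A *rising* score overflows to $(m+1,0)$. A *falling* score overflows to $(m-1,0)$, or disappears if $m=0$. We prefer smaller $m$ among rising scores and larger $m$ among falling scores. Ties are broken in favor of smaller $g$. Both updates are monotone for these preferences.

The registers are maintained as follows.

- Clock scores are rising. A tick sets the score to $(0,0)$, and other rounds count as transitions outside $A$.
- Past scores are rising, starting from $(0,0)$ at $q_0$. Each past register takes the best score available from its predecessors.
- Future scores are falling. Consider a pledge of level $m$ in round $t$, and let $h$ be maximal such that $m$ is stored throughout $[t-h,t]$. If $m,h\ge1$, the pledge has score $(\min\{m-1,\lfloor\log h\rfloor\},0)$. Otherwise it is not used.
- Each $\mathsf{fut}^1$ register takes the best score available from pledges and $\mathsf{fut}^1$ registers.
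- Each $\mathsf{fut}^2$ register takes the best score available from $\mathsf{fut}^2$ registers. If all of those are undefined, it uses the $\mathsf{fut}^1$ registers instead.

A register with no available score is undefined. These moves obey the rules. All numbers involved are $O(t)$ at time $t$, which gives the memory bound.

Fix a word $w$ following $\sigma$, and let $\rho$ be the associated play. It has four properties.

**(P1)** *An idle chain of level $m$ has fewer than $2^m$ links.* Each idle link increments $g$.

**(P2)** *If a path from $q_0$ to $q$ reading $w[0,t)$ has gap below $2^j$, then $\nu_t(\mathsf{past}_q)\le j$. A clock that ticked fewer than $2^j$ rounds ago has value at most $j$.* An overflow at level $j$ needs $2^j$ consecutive increments. The statement follows by monotonicity.

**(P3)** *Suppose that $q$ is pledged in round $t$ at a level $m>j$ stored throughout $[t-2^j,t]$. Then no infinite path from $q$ reading $w$ from time $t$ has gap below $2^j$.*

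Indeed, along such a path the $\mathsf{fut}^1$ values would stay at least $j$. If the $\mathsf{fut}^2$ registers were all undefined at some later time, they would pick up this path and keep it forever. So from some time on, some $\mathsf{fut}^2$ register is always defined. König's lemma then gives a future branch. But $\rho$ has no stuck level by (P1), and $\mathcal P_1$ wins it, so it has no future branch.

A *configuration* consists of the machine state, the clock state and the valuation. It does not include the numbers $g$ and $h$.

**(P4)** *At most $C\log^{|X|}T$ configurations occur in any $T\ge2$ consecutive times, for a computable constant $C$.*

To see this, let $\ell=\lceil\log T\rceil$, and call the values stored at the first of these times *old*. A score that enters a level of at least $\ell$ during the period cannot overflow before the period ends. So a value above $\ell$ created by an overflow differs by one from an old value.

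A pledge can create a value above $\ell$ only if $h>T$. Its level $m$ has then been stored since the start of the period. For each such $m$, the value created is $m-1$ or one of at most two values of $\lfloor\log h\rfloor$. Hence at most $\ell+1+5|X|$ values occur, which proves (P4).

**Choosing a scale.** Let $r$ be a run on $w$ with $\mathrm{gap}(r)\le\lambda$, where $\lambda\ge2$. Put
$$T_1=\lambda,\qquad T_{i+1}=\lceil C'\,T_i\log^{|X|}T_i\rceil .$$
We choose $C'$, independently of $\lambda$, so that
$$\frac{T_{i+1}}{5T_i}-1>(|X|+2)\,|Q|\,C\log^{|X|}T_{i+1}.\tag{2}$$
This is possible because $\log T_{i+1}\le(\log C'+|X|+2)\log T_i$. We show that $\mathrm{str}(r)<T_{R+1}$. Since $T_{R+1}=O(\lambda\log^{R|X|}\lambda)$, this proves the proposition.

Suppose instead that a stretch of $r$ contains a set $J$ of $T_{R+1}$ consecutive positive times. Let $i$ be the largest index such that clock $i$ ticks in every $T_i$ consecutive times of $J$. Index $1$ has this property and index $R+1$ does not. So there is a set $W\subseteq J$ of $T_{i+1}$ consecutive times at which clock $i+1$ does not tick.

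Choose $j$ with $2T_i<2^j\le4T_i$. In $W$ we can select at least $T_{i+1}/(5T_i)-1$ ticks of clock $i$ that are pairwise at least $2^j$ apart. By (2) and (P4), some $k=|X|+3$ of them, $s_1<\dots<s_k$, have the same configuration and the same state of $r$.

For $a<k$, let $Y_a$ be the set of values stored throughout $[s_a,s_k]$. These $|X|+2$ sets increase with $a$ and have at most $|X|$ elements. So $Y_a=Y_{a+1}$ for some $a\le k-2$. Put $s=s_{a+1}$ and $s'=s_k$. Then $s'-s\ge2^j$, and
$$\text{every value stored throughout }[s,s']\text{ is stored throughout }[s-2^j,s'].\tag{3}$$

**Rerouting.** Cut $v=w[s,s')$ at the ticks of clock $i$, into pieces $u_1,\dots,u_b$ of length at most $T_i$. We claim that each piece can be read by a path within $U$ that meets $A$ and has the same endpoints as $r$.

Let $y$ be the matrix of clock $i+1$ at time $s$. Then $y\varphi(v)=y$ and $\mathrm{dep}(y)\le i$. Fix a piece $u_l$, and let $e$ be the idempotent power of $\varphi(u_l\cdots u_bu_1\cdots u_{l-1})$. It is a factor of a power of $\varphi(v)$, so $y\le_{\mathcal J}e$. Hence
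$$\mathrm{dep}(e)\le i\le\mathrm{dep}(\varphi(u_l)),$$
and (1) gives $e\,\varphi(u_l)=\varphi(u_l)$.

Say that $r$ reads $u_l$ from $q$ to $q'$. Between $s$ and $s'$, the run $r$ is a cycle within $U$, and it meets $A$ because $s'-s>\lambda$. Thus $e$ relates $(q,0)$ to $(q,1)$. Also $\varphi(u_l)$ relates $(q,1)$ to $(q',1)$. Their product $\varphi(u_l)$ therefore relates $(q,0)$ to $(q',1)$, as claimed.

Let $r'$ be the concatenation of these new paths. It is a cycle reading $v$, with $r'_s=r_s$.

**Pumping.** Let $\rho'$ follow $\rho$ until time $s$ and then repeat the rounds of $[s,s')$ forever, with the same valuations. The configurations at $s$ and $s'$ agree. So $\rho'$ obeys the rules and is consistent with the winning machine.

In the loop, clock $i+1$ does not tick and its value cannot decrease. Its value is therefore constant, and this level is stuck in $\rho'$. Since $\mathcal P_1$ wins $\rho'$, some stuck level $m$ has no threat below it.

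An infinite idle chain of level $m$ crosses a whole copy of the loop. So $\rho$ has an idle chain of level $m$ with $s'-s\geq 2^j$ links, and $m>j$ by (P1). Moreover, (3) applies to $m$.

By (P2) and the rerouting, the triple $(s,i,(r')^\omega)$ satisfies (T1)–(T3) in $\rho'$. It must therefore violate (T4). By periodicity, $r'_t$ is pledged at level $m$ in some round $t\in[s,s')$ of $\rho$.

Now follow $r'$ from $t$ to $s'$, and follow $r$ afterwards. This infinite path reads $w$ from time $t$ and has gap at most $2T_i<2^j$. By (3), this contradicts (P3). ∎

### 4.4 Complexity

**Upper bound.** We describe an automaton for the objective of the level game. A deterministic component of size exponential in $|Q|$ computes the clock states and checks the rules.

The same component assigns distinct names to the stored values, from a pool of $2|X|$ names. A value keeps its name while it remains stored, and a new value receives a name that was unused at the preceding time. Thus a value stored from some time on corresponds to a name in use from that time on.

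For each name, Büchi automata with polynomially many states recognize "this name is eventually held by a stuck level" and "this name is eventually held by a level with a threat below it". Another such automaton recognizes the existence of a future branch. The objective is a Boolean combination of these polynomially many conditions.

Determinization and a latest appearance record [12] give a deterministic parity automaton with exponentially many states and polynomially many priorities. Since $|X|=R+1+3|Q|$ is polynomial, Lemma 1 solves the level game in time exponential in the size of $\mathcal A$. Lemma 4 and Propositions 6 and 7 now give the upper bounds and item 2 of Theorem 5.

**Lower bound.** Safety games with partial observation are EXPTIME-hard [3]. Given one, make the unsafe vertices absorbing. Give them guarantee priority $1$, and set all other priorities to $0$. The instance has a solution exactly when $\mathcal P_1$ wins the safety game. This completes the proof of Theorem 5. ∎

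### 4.5 Lower bounds on the window size

In the remaining constructions, a deterministic finite control interprets every word as a protocol. In a *wait*, $\mathcal P_1$ lets rounds pass until he plays a delimiter. In a *stall*, $\mathcal P_2$ does the same through the observations. The length of a wait or stall excludes its delimiter.

By default, transitions are in $A$ and outside $U$. A run *counts a period as a gap* by taking transitions outside $A$, and *as a stretch* by taking transitions in $U$. A run guesses what it will count, and blocks if a guess turns out to be wrong.

**Theorem 8.** *For every $c\ge1$ there is an instance, with $n=n'=1$ and priorities in $\{0,1\}$, such that:*

1. *it has a solution with $\alpha(\lambda)=O(\lambda\log^c\lambda)$;*
2. *it has no solution with $\alpha(\lambda)=o\big(\lambda(\log\lambda/\log\log\lambda)^c\big)$;*
3. *for each $\lambda$, some strategy ensures that $\mathsf{Asm}(\lambda)$ implies $\mathsf{Gua}(\lambda+O(1))$.*

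*Proof.* By Lemma 4, it suffices to construct a gap automaton. The protocol consists of *phases*. In each phase, $\mathcal P_1$ announces a *rank* $i\in\{1,\dots,c\}$ and waits, and then $\mathcal P_2$ stalls.

Let $y_k$ be the length of the last wait of rank $k$. Set $y_k=0$ if there is no such wait, or if a phase of higher rank has occurred since. There are two kinds of runs.

- A run of the first kind is in $U$ from time $0$, and counts every stall and every wait of rank $c$ as a gap. It may switch to the default behavior forever at any moment.
- A run of the second kind selects a phase, of rank $i$ say, and an index $k\in\{i-1,i\}$ with $k\ge1$. Its only stretch is the wait of this phase. Its only gap is the earlier wait defining $y_k$, if there is one.

(1) Let $P_0(l)$ be the empty procedure. The procedure $P_i(l)$ performs the following for $h=0,\dots,l$: first $P_{i-1}(h)$, then a phase of rank $i$ with wait $2^h$. It has at most $(l+2)^i$ phases. Let $\mathcal P_1$ play $P_c(\infty)$.

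Runs of the second kind satisfy $\mathrm{str}\le2\,\mathrm{gap}+1$. A run of the first kind with gap at most $\lambda$ leaves $U$ before the end of the first wait of rank $c$ longer than $\lambda$. Until then it sees $O(\log^c\lambda)$ phases, each for $O(\lambda)$ rounds.

(2) Let $(\sigma,\alpha)$ be such a solution. We may assume that $\alpha(x)>x$ for all $x$. Let $\mathrm{ht}(x)$ be the least $l$ with $x\le\alpha^{(l)}(0)$, where $\alpha^{(l)}$ is the $l$-fold iterate.

Runs of the second kind force every wait $x$ of rank $i$ to be finite and to satisfy
$$\mathrm{ht}(x)\le\mathrm{ht}(y_i)+1,\qquad \mathrm{ht}(x)\le\mathrm{ht}(y_{i-1})+1\quad\text{if }i>1.$$
We claim that going from $y_1=\dots=y_i=0$ to $\mathrm{ht}(y_i)\ge l$ takes at least $\binom li$ phases. We may start counting after the last phase of rank above $i$. The claim is clear for $i=1$.

For $i>1$, there is a wait of rank $i$ of each height $h=1,\dots,l$. Just before it, $y_{i-1}$ has height at least $h-1$. This height was reached from zero since the previous phase of rank $i$, or since the start. These periods are disjoint, and $\sum_{h=1}^l\binom{h-1}{i-1}=\binom li$.

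Let $\mathcal P_2$ always stall for $\lambda$ rounds, and put $l=\mathrm{ht}(\lambda+1)$. At least $\binom lc-1$ phases precede any wait of rank $c$ longer than $\lambda$. A run of the first kind gives
$$\alpha(\lambda)\ge\lambda\Big(\binom lc-1\Big).$$
For large $\lambda$, the assumed growth of $\alpha$ gives $\alpha(x)+2\le(x+2)\log^{c+1}\lambda$ for all $x\le\lambda$. Hence $l=\Omega(\log\lambda/\log\log\lambda)$. The last display then contradicts the assumed growth.

(3) Start with a wait of rank $c$ and length $\lambda+1$, and use waits of length $0$ afterwards. Every run with gap at most $\lambda$ then has $\mathrm{str}\le\lambda+1$. ∎

## 5 Disjunctive guarantees

We now replace the guarantee of Definition 2 by
$$\mathsf{Gua}(\lambda)=\mathsf{DirFixWP}(\lambda,p'_1)\cup\mathsf{DirFixWP}(\lambda,p'_2).$$

**Theorem 9.** *With this guarantee, the unknown-bound problem is undecidable, already for one assumption and priorities in $\{0,1\}$.*

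*Proof.* We use a gap automaton with two sets $U_1,U_2$ and corresponding quantities $\mathrm{str}_1,\mathrm{str}_2$. A solution must ensure
$$\min\{\mathrm{str}_1(r),\mathrm{str}_2(r)\}\le\alpha(\mathrm{gap}(r))$$
for all runs of finite gap. The construction of Lemma 4(2), with one priority function for each $U_k$, turns this automaton into an equivalent instance.

**The machine.** Let $\mathcal M$ be a deterministic three-counter machine started from zero, which idles forever if it halts. It is undecidable whether its counters stay bounded: add a step counter to a two-counter machine [18].

The machine $\mathcal N$ simulates $\mathcal M$ with a fourth counter, the *budget*. An increment takes a token from the budget, and a decrement returns one. If an increment finds the budget empty, $\mathcal N$ enters a cleanup state. In this state it acts as follows.

- If a counter of $\mathcal M$ is nonempty, it moves one of its tokens to the budget.
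- Otherwise, if the budget is nonempty, it *removes* one token and restarts $\mathcal M$.
- Otherwise it *finishes*.

Each step is determined by the control state and by which counters are empty. It changes each counter by some $\delta\in\{-1,0,1\}$, and preserves the total except at a removal.

If $\mathcal M$ is unbounded, $\mathcal N$ finishes from every initial budget. If the sum of the counters of $\mathcal M$ never exceeds some $s\ge1$, then $\mathcal N$ started with budget $s$ never enters cleanup.

**The protocol.** A word is a sequence of *sessions*. A session starts with an *opening wait*. Next, $\mathcal P_2$ plays a list of stalls, one for each token of the initial budget. This list is the first configuration of $\mathcal N$.

Then $\mathcal P_1$ writes further configurations. For each counter he writes a list of *slots*, one per token. A slot consists of a wait followed by a stall. The finite control computes the next step of $\mathcal N$ from the configuration just written. The session ends when $\mathcal N$ finishes or when $\mathcal P_1$ *aborts*, which he may do in any round after the opening wait.

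Consider two consecutive configurations and a counter with intended change $\delta$. Let $X$ be the list of its stall lengths in the first configuration, without the last one if $\delta=-1$. Let $Y$ be the list of its wait lengths in the second, without the last one if $\delta=1$. The update is correct exactly when $|X|=|Y|$, provided that a counter just incremented is nonempty.

**The runs.** There are three kinds. To *raise an alarm* means to stay in $A\cap U_1\cap U_2$ forever.

- The *growth run* stays in $U_1\cap U_2$ forever and counts the opening waits as gaps.
- A *progress run* selects a session. It counts the opening wait as a stretch for both $U_1$ and $U_2$. It counts the whole initial list as one gap, and each later stall of the session as a gap. It blocks if the session finishes, and continues with the default behavior after an abort.
- A *checking run* selects two consecutive configurations and a counter. If $\delta=1$ and the second list of slots is empty, it raises an alarm. Otherwise it guesses $j\le|X|$ and $i\le|Y|$ of different parity. It counts $X_1,\dots,X_j$ and $Y_1,\dots,Y_i$ as gaps. It counts $X_{j+1}$ as a $U_1$-stretch and $Y_{i+1}$ as a $U_2$-stretch. If only one of these exists, it counts for both sets. If neither exists, the run raises an alarm. The run blocks if the session is aborted before the second configuration is complete.

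**If $\mathcal M$ is unbounded, there is a solution.** In session $k$, let $\mathcal P_1$ open with a wait of length $k$. He aborts when the initial list or a later stall has lasted $k$ rounds. Otherwise he simulates $\mathcal N$ correctly, choosing his waits so that $Y=X$.

Every session ends, so the growth run has infinite gap. A progress run survives only after an abort, and then its gap is at least its stretch.

For a checking run with $j<i$, the entry $Y_{j+1}=X_{j+1}$ is counted as a gap, so $\mathrm{str}_1\le\mathrm{gap}$. If $i<j$, then likewise $\mathrm{str}_2\le\mathrm{gap}$. Thus $\alpha(g)=g$ works.

**If $\mathcal M$ is bounded, there is no solution.** Suppose that $(\sigma,\alpha)$ is one. Let $s$ be as above and put $N=s+1$. Define $b_0=0$ and $b_{h+1}=b_h+\alpha(b_h)+1$. In every session, $\mathcal P_2$ gives an initial budget of $s$. For the $j$th token of any counter, he stalls for $b_{2\min\{j,N+1\}-1}$ rounds.

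We first show that every completed update satisfies $|Y|\ge\min\{|X|,N\}$. Otherwise, for some $j\le\min\{|X|,N\}$, the open interval $(b_{2j-2},b_{2j})$ contains no entry of $Y$. Let $i$ be the length of the longest prefix of $Y$ whose entries are at most $b_{2j-2}$. Then $Y_{i+1}\ge b_{2j}$ if it exists. There are two cases.

- If $i$ and $j-1$ have different parity, the checking run for $(j-1,i)$ has gap at most $b_{2j-2}$ and both stretches at least $b_{2j-1}$.
- Otherwise, the checking run for $(j,i)$ has gap at most $b_{2j-1}$ and both stretches at least $b_{2j}$.

Both cases contradict the choice of $\alpha$. Hence every counter goes from a value $z$ to a value
$$z'\ge\min\{z+\delta,N\}.$$
Consequently, an incorrect step leaves a total that is at least $N$ or exceeds the correct total.

It follows by induction that every configuration either has total at least $s+1$, or lies on the correct run of $\mathcal N$ from budget $s$. Indeed, an incorrect step from that run raises the total to at least $s+1$. From a total of at least $s+1$, only a correct removal can lead below $s+1$, and it then produces the initial configuration with budget $s$. So no session finishes.

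An infinite opening wait is excluded by its progress run. Any other infinite session is excluded by the growth run, which would have finite gap. Hence there are infinitely many sessions, and all are aborted.

The progress runs have gaps bounded by one constant $g$, determined by the strategy of $\mathcal P_2$. So all opening waits are at most $\alpha(g)$. The growth run then has finite gap and infinite stretches, a contradiction. ∎

## References

[1] R. Alur and T. A. Henzinger. Finitary fairness. *ACM TOPLAS* 20(6), 1998.

[2] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15(3), 2019.

[3] D. Berwanger and L. Doyen. On the power of imperfect information. *FSTTCS*, 2008.

[4] M. Bojańczyk. Weak MSO+U with path quantifiers over infinite trees. *ICALP*, 2014. arXiv:1404.7278.

[5] M. Bojańczyk. Star height via games. *LICS*, 2015.

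[6] V. Bruyère, Q. Hautem and M. Randour. Window parity games: an alternative approach toward parity games with time bounds. *GandALF*, EPTCS 226, 2016. arXiv:1606.01831.

[7] K. Chatterjee, L. Doyen, M. Randour and J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation* 242, 2015.

[8] K. Chatterjee, T. A. Henzinger and F. Horn. Finitary winning in ω-regular games. *ACM TOCL* 11(1), 2009.

[9] T. Colcombet, D. Kuperberg and S. Lombardy. Regular temporal cost functions. *ICALP*, 2010.

[10] C. Dwork, N. Lynch and L. Stockmeyer. Consensus in the presence of partial synchrony. *Journal of the ACM* 35(2), 1988.

[11] L. Exibard, E. Filiot and A. Khalimov. Church synthesis on register automata over linearly ordered data domains. *STACS*, 2021.

[12] E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.

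[13] P. Hunter, G. A. Pérez and J.-F. Raskin. Looking at mean-payoff through foggy windows. *ATVA*, 2015. arXiv:1504.02947.

[14] S. Jacobs, L. Tentrup and M. Zimmermann. Distributed synthesis for parameterized temporal logics. *Information and Computation* 262, 2018.

[15] I. Jecker. A Ramsey theorem for finite monoids. *STACS*, 2021.

[16] O. Kupferman, N. Piterman and M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34(2), 2009.

[17] J. C. A. Main, M. Randour and J. Sproston. Timed games with bounded window parity objectives. *FORMATS*, 2022. arXiv:2205.04197.

[18] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72(1), 1990.

[20] A. Weinert and M. Zimmermann. Easy to win, hard to master: optimal strategies in parity games with costs. *CSL*, 2016. arXiv:1604.05543.
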